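# Additive inverse regression with an unknown convolution function: the exact loss of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrandt, Bissantz and Dette (2013) estimate an additive signal in an inverse regression model with a known convolution function. We ask how much information is lost if this function is unknown and no calibration data are available. If its marginals coincide and the additive components are supported on a known interval, the question has an exact answer for an open and dense set of signals. Not knowing the convolution function is asymptotically equivalent, for the local minimax risk, to multiplying the error variance by an explicit constant $\kappa$. This constant depends only on the values of the components at the two ends of the interval. We construct an estimator which attains the bound, prove asymptotic normality with the same variance inflation, and show that the rate of convergence deteriorates when the boundary values are degenerate.

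Mathematical subject codes: primary, 62G08; secondary, 62G20, 62C20

## 1 Introduction

Blurred and noisy measurements, as they occur in microscopy and astronomy, are commonly described by the inverse regression model
$$Y=\int_{\mathbb R^d}\psi(\mathbf z-\mathbf t)\,\theta(\mathbf t)\,d\mathbf t+\epsilon .$$
One-dimensional rates of convergence are possible if the signal is additive, that is
$$\theta(\mathbf x)=\theta_0+\theta_1(x_1)+\dots+\theta_d(x_d)$$
[see Klemelä and Mammen (2010), Hildebrandt, Bissantz and Dette (2013) and Bissantz, Dette and Hildebrandt (2013)]. In these papers $\psi$ is known. The simulations of Hildebrandt et al. (2013) show that a misspecified $\psi$ can change the structure of the reconstruction.

Their estimator for a fixed design uses the fact that $\theta_j$ is blurred only by the $j$-th marginal of $\psi$. We draw a further consequence from this fact. Suppose that all marginals equal the same function $\varphi$, as they do if $\psi$ is invariant under permutations of the coordinates. Then a single data set contains $d$ signals with a common blur, and these can calibrate each other. It is therefore natural to ask what the knowledge of $\psi$ is worth. We consider two situations.

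- **(G)** $d\ge2$, and $\varphi$ is a general unknown function.
- **(S)** $d\ge1$, and $\varphi$ is unknown but known to be symmetric about zero.

Let the components be smooth on $J=[-\frac12,\frac12]$ and zero outside. Write $\vartheta=(\theta_1,\dots,\theta_d)^T$ and
$$c_\pm=\vartheta(\tfrac12)\pm\vartheta(-\tfrac12),\qquad r=\frac{|c_+|}{|c_-|}+\frac{|c_-|}{|c_+|},$$
and let $\alpha$ be the angle between $c_+$ and $c_-$. The answer is given by
$$\kappa=1+\frac1d\Big(\frac{2+r}{\sin^2\alpha}-2\Big)\ \text{ in case (G)},\qquad \kappa=1+\frac{r}{2d}\ \text{ in case (S)}.\tag{1.1}$$

Firstly, we show that the local minimax risk at a generic signal equals Pinsker's bound for known $\psi$, with the error variance $\sigma^2$ replaced by $\kappa\sigma^2$. The bound is attained by an estimator which does not even use the degree of ill-posedness. Secondly, we prove asymptotic normality with an explicit and estimable covariance matrix. Thirdly, we show that the rate for known $\psi$ cannot be attained where $\kappa$ is infinite or undefined.

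Statistical work on unknown convolution operators mostly uses an error sample, a noisy copy of the operator or a test pattern [see Johannes (2009), Delattre et al. (2012) and Hall and Qiu (2007)]. Without such data, Gassiat, Le Corff and Lehéricy (2022) obtain logarithmic minimax rates for multivariate densities, and Delaigle and Hall (2016) estimate a density from its Fourier phase under symmetric errors.

The closest results come from signal processing and concern finite sequences. Our criterion in case (G) is a normalized form of the cross-relation of Xu et al. (1995), who also use the absence of common zeros for identification. Gohberg and Heinig (1976) study a continuous analogue of the underlying resultant matrix. Identification in case (S) corresponds to reconstruction from phase [see Hayes, Lim and Oppenheim (1980)]. Lee, Krahmer and Romberg (2018) prove error bounds for filters in random finite-dimensional subspaces. We are not aware of an exact minimax risk for nonparametric deconvolution with a nonparametric unknown kernel and no auxiliary data.

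Section 2 introduces the model, the estimators and the assumptions. The results are stated in Section 3, and all proofs are given in the Appendix.

## 2 Preliminaries

We use the fixed design of Hildebrandt et al. (2013). With $\Delta=1/(na_n)$ we observe
$$Y_{\mathbf k}=\theta_0+\sum_{j=1}^d(\varphi*\theta_j)(k_j\Delta)+\epsilon_{\mathbf k},\qquad \mathbf k\in\{-n,\dots,n\}^d .$$
Here $\int\varphi=1$, and the errors are independent and $\mathcal N(0,\sigma^2)$ distributed with known $\sigma$. The support condition already determines $\theta_0$, so the components are not centered. The effective noise level is
$$\sigma_n^2=\sigma^2\Delta/(2n+1)^{d-1}.$$

Let $\mathbb H=L^2(J;\mathbb R^d)$, with norm $\|\cdot\|$, and let $H^s\subset\mathbb H$ be the Sobolev space of order $s$, without boundary conditions. Derivatives are taken inside $J$, and functions are extended by zero. We write $\Phi_u(w)=\int u(x)e^{iwx}dx$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it is bounded away from zero and infinity.

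### 2.1 Regular signals

**Definition 2.1.** A signal $\vartheta\in H^1$ is *regular* if the following two conditions hold.

- **(R1)** In case (G), $c_+$ and $c_-$ are linearly independent. In case (S), both are nonzero.
- **(R2)** In case (G), the vector $\Phi_\vartheta(z)$ is nonzero for all $z\in\mathbb C$. In case (S), the pair $(\Phi_\vartheta(z),\Phi_\vartheta(-z))$ is nonzero for all $z\in\mathbb C$.

For $(c_+,c_-)\neq0$ put
$$T_\pm=\frac{c_\pm c_\pm^T}{|c_\pm|\,(|c_+|+|c_-|)}\qquad(0/0=0)$$
and define
$$M_+=M_-=I-T_+-T_-\ \text{ in case (G)},\qquad M_\pm=I-T_\pm\ \text{ in case (S)}.$$
Both matrices are invertible if and only if (R1) holds, and then
$$\kappa=\kappa(\vartheta)=\frac1{2d}\operatorname{tr}\big(M_+^{-1}+M_-^{-1}\big)$$
is the number (1.1). In case (S) this is immediate. In case (G) it follows because $T_++T_-$ has trace $1$ and determinant $\sin^2\alpha/(2+r)$ on the span of $c_+$ and $c_-$.

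### 2.2 Estimation without knowledge of the convolution function

Let $Z_k\in\mathbb R^d$ be the vector whose $j$-th entry is the mean of all $Y_{\mathbf k}$ with $k_j=k$. Let $\bar Z$ be the mean of the $Z_k$ over $n/2<|k|\le n$. We estimate $\Phi_\varphi\Phi_\vartheta$ by
$$\hat\Psi(w)=\Delta\sum_{|k|\le n/2}(Z_k-\bar Z)\,e^{iwk\Delta}.$$

We regard $\mathbb C^d$ as a real space with inner product $x\cdot y=\operatorname{Re}x^*y$. In case (G) put $\mathbb K=\mathbb C$ and $[x,y]=x^*y$. In case (S) put $\mathbb K=\mathbb R$ and $[x,y]=x\cdot y$. Then $\Phi_\varphi(w)\in\mathbb K$, and
$$P[y]x=x-y\,[y,x]/|y|^2\qquad(P[0]=I)$$
is the orthogonal projection onto the complement of $\mathbb Ky$. It does not change if $y$ is multiplied by a nonzero element of $\mathbb K$. Consequently $P[\hat\Psi(w)]$ estimates $P[\Phi_\vartheta(w)]$, whatever $\varphi$ is.

Let $\mathbb H_m\subset\mathbb H$ be spanned by the $1$-periodic trigonometric polynomials of degree at most $m$ and the algebraic polynomials of degree at most $s$ [see Eubank and Speckman (1990)]. With $W=m\log n$, the estimator $\tilde\vartheta=\tilde\vartheta_m$ minimizes
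$$\frac1{2\pi}\int_{-W}^{W}\big|P[\hat\Psi(w)]\Phi_u(w)\big|^2dw+\big|\Phi_u(0)-\hat\Psi(0)\big|^2\tag{2.1}$$
over $u\in\mathbb H_m$. This is a linear least squares problem.

For pointwise estimation we fix a kernel $K$ such that $\Phi_K$ is real, even, infinitely differentiable, supported in $[-1,1]$ and equal to one near zero. We put $K_m(x)=mK(mx)$ and $\check\theta_j=K_m*\tilde\theta_j$.

### 2.3 A shrinkage estimator

Let $L>0$ be given. Let $\hat k\ge 1$ be the smallest power of two with $|\hat\Psi(\hat k)|\le\sigma_n\hat k^{s-1/2}$, and compute $\tilde\vartheta$ with $\hat m=\hat k\lceil\log\log n\rceil$. Let $\hat\tau$ be the smallest positive integer $\tau$ with
$$\frac{d\,\kappa(\tilde\vartheta)\,\sigma_n^2}{\pi}\int_0^\tau\frac{|\Phi_{\tilde\vartheta}(w)|^2}{|\hat\Psi(w)|^2}\,w^s(\tau^s-w^s)\,dw\ \ge L^2 .\tag{2.2}$$

The operator $\Lambda_\tau$ multiplies the $k$-th Fourier coefficient on $J$ by $1$ if $|k|\le\log n$, and by Pinsker's weight $(1-|2\pi k/\tau|^s)_+$ otherwise. Let $Q_\tau$ be the orthogonal projection onto the image under $I-\Lambda_\tau$ of the polynomials of degree at most $s$. We define
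$$\hat\vartheta=\mathcal S_{\hat\tau}\tilde\vartheta,\qquad \mathcal S_\tau=\Lambda_\tau+Q_\tau(I-\Lambda_\tau).$$
If this is undefined or has norm larger than $\log n$, we put $\hat\vartheta=0$. The estimator depends on $s$, $L$ and $\sigma$, but on no characteristic of $\varphi$ other than the case (G) or (S).

### 2.4 Technical assumptions

**Assumption 1.** $a_n\log n\to0$, and $1/a_n$ is bounded by a power of $\log n$.

**Assumption 2.** We have $\int e^{c_0|x|}|\varphi(x)|dx<\infty$ for some $c_0>0$. The function $\Phi_\varphi$ has no real zero, and $|w|^\beta|\Phi_\varphi(w)|\to\gamma\in(0,\infty)$ as $|w|\to\infty$. Here $\beta>0$ and $\beta\ge(d-1)/2$.

**Assumption 3.** $\vartheta\in H^s$ for an integer $s\ge2$.

**Remark 2.2.** The condition $\beta\ge(d-1)/2$ controls the discretization error of the complete grid. For $d=2$, Assumption 2 holds for Laplace densities and for Gamma densities with shape at least $1/2$.

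**Example 2.3.** Let $d=2$, $\theta_1(x)=1$ and $\theta_2(x)=2x$ on $J$. The zeros of $\Phi_{\theta_1}$ are the nonzero multiples of $2\pi$, where $\Phi_{\theta_2}\ne0$. Moreover $c_+=(2,0)^T$ and $c_-=(0,2)^T$. The signal is therefore regular, with $\kappa=2$ in case (G) and $\kappa=3/2$ in case (S).

## 3 Asymptotic properties

### 3.1 Identifiability

**Theorem 3.1.** *The regular signals are open and dense in $H^s$. Let $\vartheta$ be regular and $u\in\mathbb H$. Let $\varphi$ and $\tilde\varphi$ be integrable with integral one, and symmetric in case (S). If $\varphi*\vartheta=\tilde\varphi*u$, then $u=\vartheta$ and $\tilde\varphi=\varphi$.*

**Remark 3.2.** Identifiability is lost if (R2) fails at a non-real point $z$. Let $Q$ be the polynomial with $Q(0)=1$ and simple zeros at $z$ and $-\bar z$, and in case (S) also at their negatives. For real $t$ near $1$, multiply $\Phi_\vartheta(w)$ and divide $\Phi_\varphi(w)$ by $Q(tw)/Q(w)$. A partial fraction expansion shows that the new pair again satisfies Assumptions 2 and 3. It yields the same distribution of the data.

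### 3.2 Asymptotic normality

**Theorem 3.3.** *Let Assumptions 1–3 hold, let $\vartheta$ be regular, and let $x_1,\dots,x_d\in(-\frac12,\frac12)$. Suppose that $m=m_n$ satisfies*
$$m^{-s-\beta}=O(\sigma_n),\qquad \sigma_nm^{\beta+3/2}=O(n^{-c})\ \text{ for some }c>0.$$
*Then*
$$V_n^{-1/2}\big(\check\theta_j(x_j)-\theta_j(x_j)\big)_{j=1}^d\Rightarrow\mathcal N(0,\Sigma),\qquad V_n=\frac{\sigma_n^2}{2\pi}\int\frac{\Phi_K(w/m)^2}{|\Phi_\varphi(w)|^2}\,dw,$$
*where*
$$\Sigma_{jl}=\tfrac12(M_+^{-1}+M_-^{-1})_{jl}\,1\{x_j=x_l\}+\tfrac12(M_+^{-1}-M_-^{-1})_{jl}\,1\{x_j=-x_l\}.$$
*The quantities $V_n$ and $\Sigma$ are consistently estimated by substituting $|\hat\Psi|/|\Phi_{\tilde\vartheta}|$ for $|\Phi_\varphi|$ and $\tilde\vartheta$ for $\vartheta$.*

**Remark 3.4.** For known $\varphi$, the Fourier estimator of a component has asymptotic variance $V_n$ [compare Lemma 3.6 in Hildebrandt et al. (2013)]. If the $|x_j|$ are distinct and nonzero, the asymptotic variance of $\sum_j\check\theta_j(x_j)$ is $\kappa dV_n$, in place of $dV_n$. The intercept does not affect this, since the mean of the $Y_{\mathbf k}$ with $\min_j|k_j|>n/2$ estimates it with error $O_P(n^{-d/2})$.

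### 3.3 The exact minimax risk

Fix $\vartheta^\circ$ and $\varphi^\circ$, and define
$$\Theta_n=\big\{\vartheta\in H^s:\ \|(\vartheta-\vartheta^\circ)^{(s)}\|\le L,\ \|\vartheta-\vartheta^\circ\|\le1/\log n\big\}.$$
Let $\mathcal F_n$ be the set of all $\varphi$, symmetric in case (S), such that
$$\int\varphi=1,\qquad\int e^{c_0|x|}|\varphi|\le2\int e^{c_0|x|}|\varphi^\circ|,\qquad\sup_w\Big|\,\frac{|\Phi_\varphi(w)|}{|\Phi_{\varphi^\circ}(w)|}-1\Big|\le\frac1{\log n}.$$
For an estimator $T$, let $\operatorname{Risk}_n(T,\mathcal F)$ be the supremum of $\mathbb E\|T-\vartheta\|^2$ over $\theta_0\in\mathbb R$, $\vartheta\in\Theta_n$ and $\varphi\in\mathcal F$. With $q=2s+2\beta+1$ put
$$\tau_n(\kappa)=\Big(\frac{\pi\gamma^2L^2\,q\,(s+2\beta+1)}{s\,d\,\kappa\,\sigma_n^2}\Big)^{1/q},\qquad\mathcal R_n(\kappa)=\frac{q}{2\beta+1}\,L^2\,\tau_n(\kappa)^{-2s}.$$

**Theorem 3.5.** *Let Assumptions 1–3 hold for $\vartheta^\circ$ and $\varphi^\circ$.*

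*(a) For a known convolution function, $\ \inf_T\operatorname{Risk}_n(T,\{\varphi^\circ\})\sim\mathcal R_n(1)$.*

*(b) If $\vartheta^\circ$ is regular, then*
$$\inf_T\operatorname{Risk}_n(T,\mathcal F_n)\ \sim\ \operatorname{Risk}_n(\hat\vartheta,\mathcal F_n)\ \sim\ \mathcal R_n\big(\kappa(\vartheta^\circ)\big)=\kappa(\vartheta^\circ)^{2s/q}\,\mathcal R_n(1).$$

*(c) If $\vartheta^\circ$ violates (R1), then $\ \inf_T\operatorname{Risk}_n(T,\mathcal F_n)/\mathcal R_n(1)\to\infty$.*

**Remark 3.6.**

1. Part (a) is the bound of Pinsker (1980) for the present model and serves as the benchmark. By (b), an unknown blur costs exactly as much as multiplying $\sigma^2$ by $\kappa$. The same estimator attains the bound at every regular $\vartheta^\circ$ and for every admissible $\varphi^\circ$.
2. We always have $\kappa\ge1+2/d$ in case (G) and $\kappa\ge1+1/d$ in case (S). So the loss never vanishes. If $c_+\perp c_-$, the knowledge of symmetry removes exactly half of the excess $\kappa-1$.
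3. If $\varphi^\circ$ is a Laplace density, the least favorable kernels constructed in the proof are probability densities. The knowledge that $\psi\ge0$ then does not reduce the loss.
4. We do not determine the rate in (c), and the upper bound does not cover signals for which (R2) fails at a real point. The interval $J$ is known throughout.

## 4 Appendix

The letters $C$ and $c$ denote positive constants and $\ell$ denotes a power of $\log n$. All three may change from line to line. Integration by parts gives, for $\vartheta,u\in H^1$ and $z\in\mathbb C$,
$$z\Phi_\vartheta(z)=v(z)+i\Phi_{\vartheta'}(z),\qquad v(z)=c_+\sin(z/2)-ic_-\cos(z/2),\tag{4.1}$$
$$|\Phi_u(z)|\le C\|u\|_{H^1}\,e^{|\operatorname{Im}z|/2}/(1+|z|).\tag{4.2}$$
The norm of $P[x]-P[y]$ is the sine of the angle between $\mathbb Kx$ and $\mathbb Ky$, so that
$$|P[x]-P[y]|\le|x-y|/|x|.\tag{4.3}$$

**Lemma 4.1.** *Let $\vartheta$ be regular. Then $|\Phi_\vartheta(w)|\ge c/(1+|w|)$ on $\mathbb R$, and all signals in an $H^1$-neighborhood of $\vartheta$ are regular. If $u\in\mathbb H$ and $\Phi_u(w)\in\mathbb K\Phi_\vartheta(w)$ on a real interval, then $u\in\mathbb R\vartheta$.*

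**Proof.** Case (S) reduces to case (G) by passing to $(\vartheta(x),\vartheta(-x))$ and $(u(x),u(-x))$. The boundary vectors of the doubled signal are $(c_+,c_+)$ and $(c_-,-c_-)$, which are nonzero and orthogonal.

In case (G), condition (R1) gives $|v(z)|\ge ce^{|\operatorname{Im}z|/2}$. Every $f\in\mathbb H$ satisfies $\Phi_f(z)=o(e^{|\operatorname{Im}z|/2})$ as $|z|\to\infty$, by (4.2) and the density of $H^1$. Hence (4.1) and (R2) imply
$$|\Phi_\vartheta(z)|\ge c\,e^{|\operatorname{Im}z|/2}/(1+|z|)\qquad(z\in\mathbb C).$$
Together with (4.2) this proves the first two assertions.

For the third, the $2\times2$ minors of $(\Phi_u,\Phi_\vartheta)$ vanish on an interval and therefore on $\mathbb C$. By (R2), $\Phi_u=\lambda\Phi_\vartheta$ with an entire function $\lambda$. The bounds above give $\lambda(z)=o(|z|)$. So $\lambda$ is constant, and it is real because $\Phi_u(0)$ and $\Phi_\vartheta(0)$ are real. ∎

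**Proof of Theorem 3.1.** Near $w=0$ we have $\Phi_u=(\Phi_\varphi/\Phi_{\tilde\varphi})\Phi_\vartheta$. Lemma 4.1 gives $u=\lambda\vartheta$, and evaluation at $w=0$ gives $\lambda=1$. Since $\Phi_\vartheta$ has no real zero, $\tilde\varphi=\varphi$.

Openness follows from Lemma 4.1, and (R1) is an open and dense condition. To obtain (R2) in case (G), fix $\theta_1\neq0$. For each of the countably many zeros $z$ of $\Phi_{\theta_1}$, the set $\{\theta_2:\Phi_{\theta_2}(z)\ne0\}$ is open and dense, and Baire's theorem applies. In case (S) use the odd and the even part of $\vartheta$ in place of $\theta_1$ and $\theta_2$. ∎

We next explain the origin of $M_\pm$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$ through real and imaginary parts. The two parts of $\Phi_u$ come from the even and odd parts $u^\pm$ of $u$. Put
$$\mathcal Mu=M_+u^++M_-u^-.$$
If $N(w)$ is a continuous $2\pi$-periodic $2d\times2d$ matrix with mean $\bar N$, then
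$$\int\Phi_f\cdot N\Phi_u\,dw=\int\Phi_f\cdot\bar N\Phi_u\,dw\qquad(u,f\in\mathbb H).\tag{4.4}$$
Indeed, a product of a real coordinate of $\Phi_f$ and one of $\Phi_u$ is the Fourier transform of a continuous function supported in $[-1,1]$. This function vanishes at all nonzero integers. This proves (4.4) for trigonometric polynomials, and the general case follows by uniform approximation.

For $c_\pm\ne0$, the means of $\sin^2(w/2)/|v|^2$ and $\cos^2(w/2)/|v|^2$ over a period are
$$\frac1{|c_+|(|c_+|+|c_-|)}\qquad\text{and}\qquad\frac1{|c_-|(|c_+|+|c_-|)},$$
and the mixed term is odd. So the projections onto $\mathbb Rv$ and $\mathbb R\,iv$ have means $\operatorname{diag}(T_+,T_-)$ and $\operatorname{diag}(T_-,T_+)$. This also holds, trivially, if one of $c_\pm$ vanishes. Therefore
$$\frac1{2\pi}\int_{-\pi}^{\pi}P[v(w)]\,dw=\operatorname{diag}(M_+,M_-).\tag{4.5}$$

Until we reach the lower bounds, $\vartheta^\circ$ is regular and all estimates hold for large $n$, uniformly on $\Theta_n\times\mathcal F_n$. For Theorem 3.3 we take the true parameter as the center. By interpolation, $\Theta_n$ is bounded in $H^s$ and shrinks to $\vartheta^\circ$ in $H^1$. In particular
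$$|\Phi_\vartheta(w)|\asymp(1+|w|)^{-1},\qquad|\Phi_\varphi(w)|\asymp(1+|w|)^{-\beta}.$$
We write $P=P[\Phi_\vartheta(w)]$.

**Lemma 4.2.** *Define the operator $B$ on $\mathbb H$ by*
$$\langle Bu,f\rangle=\frac1{2\pi}\int\Phi_f\cdot P\Phi_u\,dw+\Phi_f(0)\cdot\Phi_u(0).$$
*Then $B\ge cI$. The operator $A=B-\mathcal M$ has bounded Hilbert–Schmidt norm, and $\|Au\|\le C\|u\|_{L^1}$.*

**Proof.** By (4.1), by (4.2) applied to $\vartheta'$ and by (4.3),
$$|P-P[v(w)]|\le C/(1+|w|).\tag{4.6}$$
So (4.4) and (4.5) give
$$\|Au\|^2\le C\int\frac{|\Phi_u(w)|^2}{(1+|w|)^2}\,dw+2|\Phi_u(0)|^2.$$
Both bounds for $A$ follow, because $|\Phi_u|\le\|u\|_{L^1}$ and $\sum_\nu|\Phi_{f_\nu}(w)|^2=d$ for every orthonormal basis $(f_\nu)$.

At $\vartheta^\circ$, the operator $B$ is a nonnegative compact perturbation of the invertible operator $\mathcal M$. If $Bu=0$, then $u\in\mathbb R\vartheta^\circ$ by Lemma 4.1 and $\Phi_u(0)=0$, so $u=0$. Thus $B$ is invertible by the Fredholm alternative. By (4.2) and (4.3), passing from $\vartheta^\circ$ to $\vartheta$ changes $B$ by at most $C\|\vartheta-\vartheta^\circ\|_{H^1}=o(1)$. ∎

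**Lemma 4.3.** *(a) Every $u\in H^s$ is the sum of a polynomial of degree at most $s$ and a function whose Fourier coefficients $\bar u_k$ satisfy $\sum_k|2\pi k|^{2s}|\bar u_k|^2\le\|u^{(s)}\|^2$. Consequently there is $u_m\in\mathbb H_m$ with*
$$\|u-u_m\|+m^{-1}\|u-u_m\|_{H^1}\le Cm^{-s}\|u^{(s)}\|,$$
*and the left side is $o(m^{-s})$ for fixed $u$.*

*(b) For large $m$ and $u\in\mathbb H_m$ we have $\|u\|_{H^1}\le Cm\|u\|$ and $\int_{|w|>W}|\Phi_u|^2\le C\|u\|^2/\log n$.*

**Proof.** (a) Choose the polynomial to match $u^{(j)}(\frac12)-u^{(j)}(-\frac12)$ for all $j<s$, which is a triangular system. The remainder is periodic, with $s$-th derivative $u^{(s)}-\int u^{(s)}$. Truncating its Fourier series gives $u_m$.

(b) Put $u_k=(-1)^k\Phi_u(2\pi k)$. For $|k|>m$ we have $u_k=Q(m/k)$, where $Q$ is a vector polynomial of degree at most $s$ with $Q(0)=0$. Let $|Q|$ be the norm of its coefficients. Convergence of Riemann sums on this finite-dimensional space gives
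$$\|u\|^2\ge\sum_{m<k\le2m}|Q(m/k)|^2\ge cm|Q|^2.$$
By (4.1) and the Riemann–Lebesgue lemma, $|\Phi_{u'}(2\pi k)|=2\pi|mQ'(0)-ku_k|$. This is at most $Cm(|Q|+|u_k|)$ for $|k|\le m$ and at most $C|Q|m^2/|k|$ for $|k|>m$. Hence $\|u'\|\le Cm\|u\|$, and therefore $\|u\|_\infty^2\le Cm\|u\|^2$. By (4.1), the integral is at most $C(\|u\|_\infty^2/W+\|u'\|^2/W^2)$. ∎

**Lemma 4.4.** *Put $U=\hat\Psi-\Phi_\varphi\Phi_\vartheta$ and $\Xi=\hat\Psi-\mathbb E\hat\Psi$.*

*(a) For $|w|\le\pi/\Delta$ we have $|U(w)-\Xi(w)|\le\ell n^{-1/2}\sigma_n$.*

*(b) The event $\Omega=\{\sup_w|\Xi(w)|\le\sigma_na_n^{-1/2}\log n\}$ fails with probability smaller than any power of $1/n$.*

*(c) Let $y$ be $\mathbb R^d$-valued, and let $F=\Phi_y\in L^2$ vanish outside $[-\pi/\Delta,\pi/\Delta]$. With $n'=\#\{k:n/2<|k|\le n\}\ge n$,*
$$\operatorname{Var}\Big(\frac1{2\pi}\int F\cdot\Xi\Big)=\sigma_n^2\Big\{\Delta\sum_{|k|\le n/2}|y(k\Delta)|^2+\frac{\Delta}{n'}\Big|\sum_{|k|\le n/2}y(k\Delta)\Big|^2\Big\}.\tag{4.7}$$
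*The first term in braces is at most $\frac1{2\pi}\int|F|^2$, and the second is at most twice the first.*

**Proof.** (a) With $g=\varphi*\vartheta$ we have $\mathbb EZ_k=g(k\Delta)+\text{const}$ and $|g(z)|\le Ce^{-c_0|z|}$. By Assumption 1, $\mathbb E\hat\Psi(w)$ equals $\Delta\sum_{k\in\mathbb Z}g(k\Delta)e^{iwk\Delta}$ up to an error smaller than any power of $1/n$. By Poisson's formula this sum is $\sum_l\Phi_g(w+2\pi l/\Delta)=\Phi_g(w)+O(\Delta^{\beta+1})$. Finally, Assumption 2 gives
$$\sigma_n\ge cn^{-d/2}\ge cn^{-\beta-1/2}.\tag{4.8}$$

(c) For fixed $j$, the entries $Z_{k,j}$ are independent with variance $\sigma_n^2/\Delta$. For $j\ne l$, the covariance of $Z_{k,j}$ and $Z_{k',l}$ does not depend on $k,k'$, so contrasts belonging to different coordinates are uncorrelated. This gives (4.7). The two bounds follow from the sampling identity $\Delta\sum_{k\in\mathbb Z}|y(k\Delta)|^2=\frac1{2\pi}\int|F|^2$ and the Cauchy–Schwarz inequality.

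(b) The function $\Xi$ is a Gaussian trigonometric polynomial in $w\Delta$ of degree at most $n/2$, and $\mathbb E|\Xi(w)|^2\le C\sigma_n^2/a_n$. By Bernstein's inequality its supremum is at most twice its maximum over $Cn$ equidistant points. A union bound completes the proof. ∎

Now let $m$ be deterministic with
$$m\ge n^c,\qquad\sigma_nm^{\beta+3/2}\le n^{-c}.\tag{4.9}$$
By (4.8), $W\le n^{1-c}$. For a symmetric set $D\subset[-W,W]$ define the Gaussian element $\xi_D\in\mathbb H$ by
$$\langle\xi_D,f\rangle=\frac1{2\pi}\int_D\Phi_f\cdot P(\Xi/\Phi_\varphi)\,dw,$$
and write $\xi=\xi_{[-W,W]}$ and $\omega=\sigma_nW^\beta$. Lemma 4.4(c) gives
$$\operatorname{Var}\langle\xi_D,f\rangle\le\frac{\sigma_n^2}{2\pi}\int_D\frac{|P\Phi_f|^2}{|\Phi_\varphi|^2}\,dw+|\Gamma f|^2\le C\omega^2\|f\|^2,\tag{4.10}$$
where $\Gamma:\mathbb H\to\mathbb R^d$ is linear with norm at most $C\omega$.

Let $\Pi$ be the orthogonal projection onto $\mathbb H_m$. It commutes with $\mathcal M$. Let $B_n$ be the operator on $\mathbb H_m$ defined like $B$, but with the integral restricted to $[-W,W]$. By Lemma 4.3(b),
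$$\|B_n-\Pi B\Pi\|\le C/\log n,\qquad\text{and hence}\qquad B_n\ge cI.\tag{4.11}$$

**Lemma 4.5.** *Under (4.9), on $\Omega$ the minimizer of (2.1) is unique and*
$$\tilde\vartheta-\vartheta=B_n^{-1}\Pi\xi+R,\qquad\|R\|\le C\|\vartheta-\vartheta_m\|+n^{-c}\sigma_nm^\beta.$$
*Moreover $\|\tilde\vartheta-\vartheta\|_{H^1}\to0$, and $|\hat\Psi|/|\Phi_{\tilde\vartheta}|\sim|\Phi_\varphi|$ uniformly on $[-W,W]$.*

**Proof.** Write $\hat P=P[\hat\Psi(w)]$. On $\Omega$ and for $|w|\le W$ we have $|U|\le\ell\sigma_n$. So (4.3) and (4.9) give
$$|\hat P-P|\le\frac{|U|}{|\Phi_\varphi\Phi_\vartheta|}\le\ell\sigma_nm^{\beta+1}\le n^{-c}m^{-1/2}.\tag{4.12}$$
Let $\hat b$ be the bilinear form on $\mathbb H$ belonging to the quadratic part of (2.1). It has norm at most $2$. Its restriction to $\mathbb H_m$ is given by an operator $\hat B$ with $\|\hat B-B_n\|\le n^{-c}m^{-1/2}$, which is therefore positive definite.

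The normal equations read $\hat b(\tilde\vartheta,f)=\Phi_f(0)\cdot\hat\Psi(0)$ for $f\in\mathbb H_m$. Since $\Phi_\varphi\in\mathbb K$, we have $\hat P(\hat\Psi/\Phi_\varphi)=0$, that is $\hat P\Phi_\vartheta=-\hat P(U/\Phi_\varphi)$. This yields the exact identity
$$\hat b(\tilde\vartheta-\vartheta,f)=\frac1{2\pi}\int_{-W}^W\Phi_f\cdot\hat P(U/\Phi_\varphi)\,dw+\Phi_f(0)\cdot U(0).$$
By (4.12) and Lemma 4.4(a), the right side differs from $\langle\xi,f\rangle$ by at most
$$\ell\sigma_n\big(n^{-c}m^{\beta}+n^{-1/2}m^{\beta+1/2}+1\big)\|f\|\le n^{-c}\sigma_nm^\beta\|f\|.$$
Replacing $\vartheta$ by $\vartheta_m$ on the left costs at most $2\|\vartheta-\vartheta_m\|\|f\|$. Finally $\|\xi\|\le\ell\sigma_nm^{\beta+1/2}$, so $\|(\hat B^{-1}-B_n^{-1})\Pi\xi\|\le n^{-c}\sigma_nm^\beta$. This proves the expansion.

Lemma 4.3 now gives $\|\tilde\vartheta-\vartheta\|_{H^1}\le\ell\sigma_nm^{\beta+3/2}+Cm^{1-s}\to0$. The last assertion follows from (4.2) and (4.12). ∎

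**Proof of Theorem 3.3.** Condition (4.9) holds, and $V_n\asymp\sigma_n^2m^{2\beta+1}$. The bias $K_m*\theta_j(x_j)-\theta_j(x_j)$ is $o(m^{1/2-s})=o(V_n^{1/2})$. To see this, split $\theta_j$ into a function in $H^s(\mathbb R)$ and a function vanishing near $x_j$. For the first, apply the Cauchy–Schwarz inequality to its Fourier transform on $|w|\ge cm$. For the second, use the rapid decay of $K$.

Fix $t\in\mathbb R^d$ and put $f=(t_jK_m(x_j-\cdot))_j$. It remains to study $\langle\tilde\vartheta-\vartheta,f\rangle$. Let $f_0$ be the $1$-periodization of $f$, restricted to $J$. Then $f_0\in\mathbb H_m$, $\|f_0\|\le Cm^{1/2}$ and $\|f_0\|_{L^1}\le C$. Moreover $\|f-f_0\|_{L^2(\mathbb R)}$ is smaller than any power of $1/m$. By Lemmas 4.3(a) and 4.5,
$$\langle\tilde\vartheta-\vartheta,f\rangle=\langle\xi,B_n^{-1}f_0\rangle+o_P(V_n^{1/2}).$$
We have
$$B_n^{-1}f_0-\mathcal M^{-1}f_0=B_n^{-1}\big(\Pi B\Pi-B_n-\Pi A\big)\mathcal M^{-1}f_0 .$$
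This has bounded norm, by Lemma 4.2 and because $\Phi_f$ vanishes for $|w|>m$. Since $\omega^2=o(V_n)$, Lemma 4.4(c) and (4.10) show that
$$\langle\tilde\vartheta-\vartheta,f\rangle=\frac1{2\pi}\int F\cdot\Xi\,dw+o_P(V_n^{1/2}),\qquad F=P\Phi_{\mathcal M^{-1}f}\big/\,\overline{\Phi_\varphi}.$$
Here $\mathcal M$ acts on $L^2(\mathbb R)$ by the same formula. The leading term is Gaussian with variance (4.7).

To evaluate this variance we first bound $F'$. The function $\Phi_\varphi$ is bounded and analytic for $|\operatorname{Im}z|<c_0$. Apply the three lines theorem to $\Phi_\varphi(z)e^{-(z-w)^2}$ above and below the real axis. It gives $|\Phi_\varphi(z)|\le C(1+|w|)^{-\beta}$ for $|w|\le n$ and $|z-w|\le c_0/\log n$. Cauchy's estimate then yields $|\Phi_\varphi'/\Phi_\varphi|\le C\log n$ for $|w|\le n$. Also $|P'|\le C$, by (4.2) applied to $x\vartheta(x)$. Hence $\int|F'|^2\le Cm^{2\beta+1}\log^2n$, and the sampling identity gives, for $F=\Phi_y$,
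$$\Delta\sum_{k\in\mathbb Z}\Big(1+\frac{(k\Delta)^2}{\log^2n}\Big)|y(k\Delta)|^2\le Cm^{2\beta+1}.$$
It follows that $\Delta\sum_{|k|>n/2}|y(k\Delta)|^2$ and the second term in braces in (4.7) are $O(a_n\log n)\,m^{2\beta+1}$. So the variance is $\frac{\sigma_n^2}{2\pi}\int|F|^2+o(V_n)$.

In this integral we may replace $P$ by $P[v]$, using (4.6), and $1/|\Phi_\varphi|$ by $|w|^\beta/\gamma$. Define $\tilde K$ by $\Phi_{\tilde K}=|w|^\beta\Phi_K$, and let $\tilde f$ be built from $\tilde K$ as $f$ is from $K$. The squared norm of $\tilde f$ outside $J$ is $o(m)$. Therefore (4.4) and (4.5) give
$$\frac1{2\pi}\int|F|^2=\frac{m^{2\beta}}{\gamma^2}\big(\langle\mathcal M^{-1}\tilde f,\tilde f\rangle+o(m)\big)=\frac{m^{2\beta+1}}{\gamma^2}\big(\|\tilde K\|^2\,t^T\Sigma t+o(1)\big).$$
Since $V_n\sim\sigma_n^2\gamma^{-2}m^{2\beta+1}\|\tilde K\|^2$, the weak convergence follows. The statement on the estimation of $V_n$ and $\Sigma$ follows from Lemma 4.5. ∎

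**Proof of Theorem 3.5: upper bounds.** For $\tau=\tau_n(\kappa)$, direct integration gives
$$\frac{d\kappa\sigma_n^2}{\pi\gamma^2}\int_0^\tau w^{2\beta+s}(\tau^s-w^s)\,dw=L^2,\qquad\frac{d\kappa\sigma_n^2}{\pi\gamma^2}\int_0^\tau w^{2\beta}\Big(1-\frac{w^s}{\tau^s}\Big)dw=\mathcal R_n(\kappa).\tag{4.13}$$
We begin with (b). Write $\kappa=\kappa(\vartheta^\circ)$, $\tau_n=\tau_n(\kappa)$ and
$$m_*=\sigma_n^{-2/q},\qquad r_n=m_*^{-s}=\sigma_nm_*^{\beta+1/2}.$$
Then $\tau_n\asymp m_*$ and $\mathcal R_n(\kappa)\asymp r_n^2$. The event $\Omega^c$ is negligible because $\|\hat\vartheta\|\le\log n$.

*Step 1: the tuning parameters.* Since $\sigma_nm_*^{\beta+1}=m_*^{1/2-s}$, on $\Omega$ we have $|\hat\Psi(w)|\asymp w^{-\beta-1}$ for $1\le w\le m_*\log n$. Hence $\hat k\asymp m_*$. So $\hat m$ lies in a deterministic set $\mathcal C$ of bounded cardinality, whose elements are of order $m_*\log\log n$. They satisfy (4.9) because $s\ge2$, and for each of them
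$$\omega\le\ell\,m_*^{-1/2}r_n,\qquad\|\vartheta-\vartheta_m\|=o(r_n).\tag{4.14}$$
By Lemma 4.5 and (4.13), the left side of (2.2) at $\tau=y\tau_n$ tends to $y^qL^2$ for each fixed $y>0$. It is monotone in $\tau$. So there are deterministic $\tau^\pm\sim\tau_n$ with $\tau^-\le\hat\tau\le\tau^+$ on $\Omega$. On this event $\|\mathcal S_{\hat\tau}\tilde\vartheta\|\le C$, so that $\hat\vartheta=\mathcal S_{\hat\tau}\tilde\vartheta$.

*Step 2: the variance.* Fix $m\in\mathcal C$. Let $f_\nu$ be an element of the real trigonometric basis of $\mathbb H$ with frequency $k\le m$, and put $f=\mathcal M^{-1}f_\nu$. Then $|\Phi_f(w)|\le C/(|w|-2\pi k)$ for $|w|>2\pi k$. Splitting the integral in (4.10) at $|w|=2\pi k+\sqrt m$ gives
$$\operatorname{Var}\langle\xi_D,f\rangle\le(1+o(1))\frac{\sigma_n^2}{\gamma^2}(2\pi k+\sqrt m)^{2\beta}\langle Bf,f\rangle+C\omega^2m^{-1/2}+|\Gamma f|^2.$$
The first term is absent if $D$ does not meet $[-7m,7m]$. Furthermore $\langle Bf,f\rangle\le\langle\mathcal M^{-1}f_\nu,f_\nu\rangle+C\|Af\|$. The sum of $\langle\mathcal M^{-1}f_\nu,f_\nu\rangle$ over the $2d$ basis functions of one frequency $k\ge1$ is $2d\kappa(\vartheta)\sim2d\kappa$.

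By the Hilbert–Schmidt bounds for $A$ and $\Gamma$, all other terms sum to $O(\omega^2\sqrt m)=o(r_n^2)$. Thus every Fourier multiplier $\Lambda$ with symmetric weights $\lambda_k\in[0,1]$, vanishing for $|k|>m$, satisfies
$$\mathbb E\|\Lambda\mathcal M^{-1}\xi_D\|^2\le(1+o(1))\frac{d\kappa\sigma_n^2}{\gamma^2}\sum_{k}\lambda_k^2\,(2\pi|k|+\sqrt m)^{2\beta}+o(r_n^2).\tag{4.15}$$
Only the $o(r_n^2)$ term remains if $D$ does not meet $[-7m,7m]$. The space $\mathbb H_m$ has only $ds$ further dimensions, so we also get $\mathbb E\|\Pi\xi\|^2\le C(\log\log n)^{2\beta+1}r_n^2$.

*Step 3: linearization.* On $\mathbb H_m$ we have $B_n^{-1}-\mathcal M^{-1}=B_n^{-1}(\Pi B\Pi-B_n-\Pi A)\mathcal M^{-1}$. By (4.10), (4.11) and Lemma 4.2,
$$\mathbb E\|(B_n^{-1}-\mathcal M^{-1})\Pi\xi\|^2\le C\,\mathbb E\|\Pi\xi\|^2/\log^2n+C\omega^2=o(r_n^2).$$
Let $\xi^0$ be the element $\xi$ belonging to the smallest $m\in\mathcal C$, and put $b_\tau=(\mathcal S_\tau-I)\vartheta$. We claim that on $\Omega$
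$$\hat\vartheta-\vartheta=b_{\hat\tau}+\Lambda_{\hat\tau}\mathcal M^{-1}\xi^0+R',\qquad\mathbb E\|R'\|^21_\Omega=o(r_n^2).$$
Since $\mathcal C$ has bounded cardinality, it suffices to bound $R'$ for each $m\in\mathcal C$. It has three parts.

- The image under $\mathcal S_{\hat\tau}$ of $R+(B_n^{-1}-\mathcal M^{-1})\Pi\xi$ is negligible by Lemma 4.5, (4.14) and the bound just proved, since $\|\mathcal S_\tau\|\le2$.
- The term $\Lambda_{\hat\tau}\mathcal M^{-1}(\xi-\xi^0)$ involves only frequencies outside $[-7m,7m]$. It is negligible by Step 2.
- For each integer $\tau\le n$, the vector $Q_\tau(I-\Lambda_\tau)\mathcal M^{-1}\Pi\xi$ has at most $d(s+1)$ Gaussian coordinates, each of variance $O(\omega^2)$. The maximum of its squared norm over $\tau$ has expectation $O(\omega^2\log n)=o(r_n^2)$.

*Step 4: the risk.* The operator $I-\mathcal S_\tau=(I-Q_\tau)(I-\Lambda_\tau)$ annihilates polynomials of degree at most $s$. Apply Lemma 4.3(a) to $\vartheta-\vartheta^\circ$ and to $\vartheta^\circ$, and recall that frequencies up to $\log n$ are not shrunk. This gives $\|b_\tau\|\le(L+o(1))\tau^{-s}$.

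By (4.10), the maximum of $|\langle b_\tau,\Lambda_\tau\mathcal M^{-1}\xi^0\rangle|$ over the integers in $[\tau^-,\tau^+]$ has expectation $O(r_n\omega\sqrt{\log n})=o(r_n^2)$. Moreover $\|\Lambda_{\hat\tau}\mathcal M^{-1}\xi^0\|\le\|\Lambda_{\tau^+}\mathcal M^{-1}\xi^0\|$ on $\Omega$. By (4.15) and (4.13),
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\le L^2\tau_n^{-2s}+\frac{d\kappa\sigma_n^2}{\pi\gamma^2}\int_0^{\tau_n}w^{2\beta}\Big(1-\frac{w^s}{\tau_n^s}\Big)^2dw+o(r_n^2)=\mathcal R_n(\kappa)+o(r_n^2).$$

For (a), minimize $\int_{-W}^W|\Phi_u-\hat\Psi/\Phi_{\varphi^\circ}|^2dw$ over $\mathbb H_m$ with $m=\lceil m_*\log\log n\rceil$. Then apply $\mathcal S_\tau$ with $\tau=\lceil\tau_n(1)\rceil$ and truncate as before. The expansion in Lemma 4.5 and Steps 2–4 hold with $P=\hat P=I$, $B=\mathcal M=I$ and $A=0$. Regularity is not needed here. ∎

**Proof of Theorem 3.5: lower bounds.** As in Belitser and Levit (1995), we use the van Trees inequality [see Gill and Levit (1995)] in the following form. Suppose a real parameter has a compactly supported $C^1$ prior density with Fisher information $\mathcal I_0$. Suppose the data are Gaussian with fixed covariance, a smooth mean and Fisher information at most $\mathcal I$. Then the quadratic Bayes risk is at least $1/(\mathcal I+\mathcal I_0)$.

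We first treat (b) and (c) under the assumption $(c_+,c_-)\ne0$. All of $c_\pm$, $v$ and $M_\pm$ now refer to $\vartheta^\circ$. Fix $\delta\in(0,\frac12)$.

*Step 1: the least favorable kernels.* Let $\zeta$ be a real, even, $2\pi$-periodic trigonometric polynomial, and put
$$N(w)y=y-\zeta(w)\,v(w)\,[v(w),y].$$
Let $\zeta$ approximate $1/(|v|^2+\eta)$ uniformly, with $\eta>0$ small. Then $N$ is close to $P[v]$ in $L^2(-\pi,\pi)$. By (4.5) we can therefore choose $\zeta$ such that the mean of $N^TN$ is at most $\operatorname{diag}(M_+,M_-)+\delta I$.

For smooth $u$ with support in the interior of $J$, define $\rho_u$ by
$$\Phi_{\rho_u}(w)=\zeta(w)\,[v(w),w\Phi_u(w)].$$
Since $w\Phi_u=i\Phi_{u'}$, the function $\rho_u$ is a fixed real linear combination of finitely many translates and reflections of the $u_j'$. So it has bounded support, $\int\rho_u=0$ and $\|\rho_u\|_{L^1}\le C\|u'\|$. It is even in case (S). We consider the submodel
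$$\vartheta=\vartheta^\circ+u,\qquad\varphi=\varphi^\circ-\varphi^\circ*\rho_u,$$
and choose $\theta_0$ such that the regression function has mean zero over the grid.

*Step 2: the prior.* Put
$$\kappa_\delta=\frac1{2d}\operatorname{tr}\big[(M_++2\delta I)^{-1}+(M_-+2\delta I)^{-1}\big],\qquad\tau=\tau_n(\kappa_\delta).$$
Choose an even $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\sum_l\chi^2(x+l(1-\delta))=1/(1-\delta)$. Let $f_\nu$ run through the functions
$$\sqrt2\,\chi(x)\cos(w_\nu x)\,e,\qquad\sqrt2\,\chi(x)\sin(w_\nu x)\,e,\qquad w_\nu\in\tfrac{2\pi}{1-\delta}\mathbb N\cap[\delta\tau,\tau).$$
Here $e$ runs through an orthonormal eigenbasis of $M_+$ for the cosines and of $M_-$ for the sines, and $\mu_\nu$ denotes its eigenvalue. The $f_\nu$ are orthonormal. For $u=\sum t_\nu f_\nu$, Leibniz' rule gives
$$\|u^{(j)}\|^2\le(1+o(1))\sum w_\nu^{2j}t_\nu^2\qquad(j\le s).$$

Put
$$\eta_\nu^2=\frac{\sigma_n^2w_\nu^{2\beta}}{\gamma^2(\mu_\nu+2\delta)},\qquad\varsigma_\nu^2=\eta_\nu^2\Big(\frac{\tau^s}{w_\nu^s}-1\Big).$$
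Let the $t_\nu/\varsigma_\nu$ be independent with a fixed, compactly supported $C^1$ density. We choose it with second moment at most $1$ and Fisher information at most $1+\delta$, which is possible by tapering a normal density.

By (4.13), $\sum w_\nu^{2s}\varsigma_\nu^2\le(1-\delta+o(1))L^2$, and every summand is $O(1/\tau)$. So on the whole support of the prior we have $\|u\|\le C\tau^{-s}$ and $\|u'\|\le C\tau^{1-s}$, and hence $\varphi\in\mathcal F_n$. By Chebyshev's inequality, $\vartheta\in\Theta_n$ with prior probability tending to one.

*Step 3: the Fisher information.* Let $\dot g$ be the derivative of $\varphi*\vartheta$ with respect to $t_\nu$. Then
$$\Phi_{\dot g}=\Phi_{\varphi^\circ}\Big\{(1-\Phi_{\rho_u})\Phi_{f_\nu}-\zeta\,[v,\Phi_{f_\nu}]\,w\Phi_{\vartheta^\circ+u}\Big\}.$$
By (4.1) and (4.2), the term in braces differs from $N\Phi_{f_\nu}$ by at most
$$C\big(\tau^{1-s}+(1+|w|)^{-1}\big)|\Phi_{f_\nu}|.$$
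Since $\chi$ is smooth, $\Phi_{f_\nu}$ decays faster than any power of the distance from $\pm w_\nu$. Thus (4.4) gives, with norms in $L^2(\mathbb R)$,
$$\|\dot g\|^2\le\gamma^2w_\nu^{-2\beta}(\mu_\nu+\delta+o(1)),\qquad\|\dot g'\|\le Cw_\nu^{1-\beta}.$$
By the choice of $\theta_0$, the $d$ centered components are orthogonal on the grid. So the Fisher information for $t_\nu$ is at most
$$\frac{\Delta}{\sigma_n^2}\sum_{k\in\mathbb Z}|\dot g(k\Delta)|^2\le\frac{\|\dot g\|^2+2\Delta\|\dot g\|\|\dot g'\|}{\sigma_n^2}\le\frac1{\eta_\nu^{2}}.$$
The last step holds for large $n$, because $\Delta\tau\to0$ by (4.8).

*Step 4: conclusion.* Given an estimator $T$, let $\hat t_\nu$ be $\langle T-\vartheta^\circ,f_\nu\rangle$, truncated to the convex hull of the prior support of $t_\nu$. Then $\sum(\hat t_\nu-t_\nu)^2$ is bounded both by $\|T-\vartheta\|^2$ and by $C\tau^{-2s}$. Hence parameters outside $\Theta_n$ contribute $o(\tau^{-2s})$ to its Bayes risk. We apply the van Trees inequality to each coordinate, conditionally on the others, and use (4.13). This gives
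$$\operatorname{Risk}_n(T,\mathcal F_n)\ge\frac1{1+\delta}\sum_\nu\eta_\nu^2\Big(1-\frac{w_\nu^s}{\tau^s}\Big)-o(\tau^{-2s})\ge(1-C\delta-o(1))\,\mathcal R_n(\kappa_\delta),$$
where the last constant $C$ depends only on $s$ and $\beta$.

Now let $\delta\to0$. Under (R1) we have $\kappa_\delta\to\kappa(\vartheta^\circ)$, which proves (b). Otherwise one of $M_\pm$ is singular and $\kappa_\delta\to\infty$, which proves (c).

If $c_+=c_-=0$, center the submodel at $\vartheta^\circ+e/(2\log n)$ for a unit vector $e$. Then $v=e\sin(w/2)/\log n$. After multiplying $\zeta$ by $\log^2n$, the matrices $N$ and $M_\pm$ do not depend on $n$, and $M_+$ is singular. The bound for $\rho_u$ and the error term in Step 3 gain a factor $\log n$. This is harmless, because $\tau$ grows like a power of $n$.

Finally, the lower bound in (a) follows from the same argument with $\zeta=0$ and $M_\pm=I$. ∎
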